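# The Minimax Exponent for Estimation and Variable Selection in Single-Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the index of a single-index quantile regression can be estimated, and how small a coefficient can be selected, when the error law depends arbitrarily on the covariates. The dimension is fixed. The covariates are bounded, with a bounded density that is bounded below on a ball where the quantile is not constant. The link is α-Hölder with α ≥ 1/2. The conditional error density is bounded, and near zero it is bounded below and γ-Hölder with 0 < γ ≤ 1. We prove that the minimax error and the smallest selectable coefficient are both $n^{-\kappa+o(1)}$, where

$$\kappa=\min\Big\{\frac12,\ \frac{(1+\gamma)\alpha_*}{2\alpha_*+1}\Big\},\qquad \alpha_*=\max(\alpha,1).$$

Thus a rough error density can rule out the root-$n$ rate for a smooth link, while lowering α from 1 to 1/2 leaves the exponent unchanged. If α > 1 and αγ > 1/2, a SCAD estimator has the oracle property with the efficient covariance, without any smoothness of the design. If $\alpha_*\gamma<1/2$, every estimator fails to be root-$n$ consistent at some fixed distribution.

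**Keywords:** Single-index model, quantile regression, minimax rate, oracle property, variable selection.

**AMS Subject Classification:** 62G05, 62G20, 62C20.

## §1. Introduction

Quantile regression restricts one conditional quantile of a response and leaves the rest of its distribution free. Single-index quantile regression (SIQR) assumes that

$$Y=m(X^{\mathsf T}\beta)+\epsilon,\qquad \mathsf P(\epsilon\le0\mid X)=\tau, \tag{1.1}$$

where β is an unknown unit vector in $R^p$ and $m$ is an unknown link. Estimators of β were developed by Chaudhuri, Doksum and Samarov (1997), Wu, Yu and Yu (2010), Kong and Xia (2012), and Ma and He (2016). Luo, Baek and Ma (to appear) constructed locally efficient estimators. For variable selection, Lu, Li and Hu (2015) added the SCAD penalty of Fan and Li (2001) to the average check loss, and stated an oracle property for twice differentiable links. Zhang, Lian and Yu (2020) treated ultra-high dimensions.

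These works give sufficient conditions. Typically the link has about two derivatives, the error density is Lipschitz, and the conditional moments of $X$ given the index are smooth. The conditions of Lu, Li and Hu are strikingly weaker. They concern the density of $Y$ given the index, and they impose no modulus of continuity on it in $y$ and none on the conditional moments. This raises the question of what the oracle property requires in the full model (1.1), and of what can be selected when it fails.

We answer this question at the level of exponents for fixed $p$, under Assumptions A1–A3 of the Appendix. The design is bounded, with a bounded density that is bounded below on a ball. The link is α-Hölder, α ≥ 1/2, and varies on that ball. The error density $f(e|x)$ is bounded, and near $e=0$ it is bounded below and γ-Hölder in $e$, 0 < γ ≤ 1. Both densities are merely measurable in $x$. The optimal exponent for estimation and for selection is

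$$\kappa=\min\Big\{\frac12,\ \frac{(1+\gamma)\alpha_*}{2\alpha_*+1}\Big\},\qquad \alpha_*=\max(\alpha,1). \tag{1.2}$$

It equals 1/2 exactly when $\alpha_*\gamma\ge1/2$.

A simple count explains half of (1.2). The quantile function can be estimated with error $r=n^{-\alpha/(2\alpha+1)}$, and linearizing the signs of the residuals leaves a remainder of order $r^{1+\gamma}$. For α ≥ 1 we show that no method removes more than a logarithmic factor of this remainder. For α < 1 the count gives the wrong answer. The oscillations that make the link hard to estimate are aligned with β, and they reveal enough about β to offset the remainder that they cause. At α = γ = 1/2, for example, the count gives the exponent 3/8, whereas the truth is 1/2.

Ritov and Bickel (1990) showed that information bounds need not be attainable. Trade-offs between the smoothness of a functional and that of its argument go back to Ibragimov, Nemirovskii and Khas'minskii (1986). Robins et al. (2008, 2009) obtained rates slower than root-$n$ for functionals of conditional means. Jin and Syrgkanis (2025) proved lower bounds containing a squared nuisance error, including for a quantile functional, when only the error rates of black-box nuisance estimators are known. To our knowledge, neither the dependence on γ in (1.2) nor its constancy for 1/2 ≤ α ≤ 1 has been published.

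Several of our tools are borrowed. The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The new difficulty is that quantile curves from the two hypotheses cross, which Lemma 5.3 resolves. For smooth links we use pairwise differences (Honoré and Powell, 2005) and sample splitting (Schick, 1986). For rough links we use a tournament of tests (Birgé, 1983), a locally adaptive pilot in the manner of Goldenshluger and Nemirovski (1997), and a recursive bias correction related to the higher-order influence functions of Robins et al. (2008).

Section 2 gives the results on estimation, and Section 3 those on variable selection. Section 4 discusses examples and limitations. The assumptions and proofs are in the Appendix.

## §2. The Minimax Estimation of the Index

Let $(y_i,X_i)$, $i=1,\dots,n$, be an independent sample from (1.1). Let $\mathcal P$ be the class of distributions satisfying A1–A3 with given α, γ and constant $L$. The estimators may depend on these three numbers. Write $U=X^{\mathsf T}\beta$, $Q(x)=m(x^{\mathsf T}\beta)$ and $\mathcal B=\{b:\|b\|=1,\ b_1\ge1/L\}$, and let $\mathcal H$ be the Hölder ball in A2.

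We first describe the estimator for α > 1. Put $\vartheta=\min(\alpha-1,1)$ and $N=\lceil2/\vartheta\rceil$. Split the sample into $N+2$ folds of size $n_0=\lfloor n/(N+2)\rfloor$. On the first fold compute

$$(\widetilde\beta,\widetilde m)=\arg\min_{b\in\mathcal B,\ g\in\mathcal H}\sum_i\rho_\tau\big(y_i-g(X_i^{\mathsf T}b)\big),\qquad \rho_\tau(v)=v\{\tau-I(v<0)\}. \tag{2.1}$$

The second fold gives a weight function ω. Cut $R^p$ into cubes of side $1/\log n$. On each cube, let ω be the average of $\frac12(\log n)I\{|y_i-\widetilde m(X_i^{\mathsf T}\widetilde\beta)|\le1/\log n\}$, truncated to $[1/L,L]$. Put ω = 1 on empty cubes.

Each remaining fold updates a unit vector $b$, starting from $b=\widetilde\beta$. Put

$$h=n^{-1/2}/\log n,\qquad t=n^{-1/2}\log^2n,\qquad P_b=I-bb^{\mathsf T},$$

$$S_i=\tau-I\{y_i\le\widetilde m(X_i^{\mathsf T}b)\},\qquad D_i=(2t)^{-1}I\{|y_i-\widetilde m(X_i^{\mathsf T}b)|\le t\}.$$

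Group the values $X_i^{\mathsf T}b$ into bins of width $h$. For $i,j$ in a common bin $B$ with midpoint $u_B$, let

$$V_{ij}=\widetilde m'(u_B)P_b(X_i-X_j),\qquad W_{ij}=\omega(X_i)\omega(X_j)\Big/\sum_{l\in B}\omega(X_l)^2 .$$

Summing over such pairs with $i\ne j$, define

$$T=\frac1{n_0}\sum W_{ij}V_{ij}S_iD_j,\qquad H=\frac1{2n_0}\sum W_{ij}V_{ij}V_{ij}^{\mathsf T}D_iD_j. \tag{2.2}$$

Replace $b$ by $b+(H+bb^{\mathsf T})^{-1}T$, scaled to unit length, or leave it unchanged if the matrix is singular. Since $V_{ij}=-V_{ji}$, the statistic $T$ is a sum of terms in $S_iD_j-S_jD_i$. An error in $\widetilde m$ that is constant on the bin cancels from these terms to first order, however the two error densities differ.

Repeat the procedure for each cyclic ordering of the folds. Let $\widehat\beta$ be the normalized average of the final vectors, and $\widehat H$ the average of the final matrices $H$. Define

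$$G(X)=f(0|X)\,m'(U)\Big[X-\frac{\mathsf E\{f(0|X)^2X\mid U\}}{\mathsf E\{f(0|X)^2\mid U\}}\Big],\qquad \Sigma=\mathsf E\,G(X)G(X)^{\mathsf T}.$$

Then $G(X)\{\tau-I(\epsilon\le0)\}/\{\tau(1-\tau)\}$ is the efficient score; see Luo, Baek and Ma (to appear). Since $\Sigma\beta=0$, we use the Moore–Penrose inverse $\Sigma^+$.

**Theorem 2.1** (Upper bounds) Assume A1–A3, with 0 < γ ≤ 1.

(a) If α > 1, then $\|\widehat\beta-\beta\|=O_p(n^{-\kappa})$ uniformly over $\mathcal P$.

(b) If α > 1 and αγ > 1/2, then at every fixed $P\in\mathcal P$,
$$\sqrt n(\widehat\beta-\beta)\xrightarrow{w}\mathrm N\big(0,\tau(1-\tau)\Sigma^+\big).$$

(c) If 1/2 ≤ α ≤ 1, then for each η > 0 there is an estimator $\check\beta$ such that
$$\sup_{P\in\mathcal P}P\big(\|\check\beta-\beta\|>n^{-\kappa+\eta}\big)\to0.$$

Put $\delta_n=n^{-\kappa}(\log n)^{-170}$. We have not tried to optimize the power of the logarithm.

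**Theorem 2.2** (Lower bounds) Let α ≥ 1/2 and 0 < γ ≤ 1. Fix any design density satisfying A1, and let $\mathcal P_0$ be the members of $\mathcal P$ with that design. Let $b_n$ be any sequence of estimators.

(a) $\liminf_n\sup_{P\in\mathcal P_0}P(\|b_n-\beta\|\ge\delta_n)\ge1/2$.

(b) If $\alpha_*\gamma<1/2$, there is a single $P\in\mathcal P_0$ with $\limsup_nP(\|b_n-\beta\|\ge\delta_n)\ge1/3$. In particular, $b_n$ is not root-$n$ consistent at $P$.

## §3. The Variable Selection of SIQR

Write $A=\{j:\beta_j\ne0\}$ and $\beta_{\min}=\min_{j\in A}|\beta_j|$. A subscript $A$ denotes a subvector or a principal submatrix.

### 3.1 The SCAD Selection

Let $p_\lambda$ be the SCAD penalty with parameter $a>2$. It is nonnegative and continuously differentiable on $(0,\infty)$. It equals $\lambda v$ for $0\le v\le\lambda$, and takes its maximum $(a+1)\lambda^2/2$ for all $v\ge a\lambda$. Following Wang and Leng (2007), we penalize a quadratic approximation. Put $M=\widehat H+\widehat\beta\widehat\beta^{\mathsf T}$, and let $\widehat\beta^{(S)}$ be a global minimizer over $R^p$ of

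$$\tfrac12(b-\widehat\beta)^{\mathsf T}M(b-\widehat\beta)+\sum_{j=1}^pp_{\lambda_n}(|b_j|), \tag{3.1}$$

scaled to unit length if it is nonzero.

**Theorem 3.1** (Oracle) Assume A1–A3 with α > 1 and 0 < γ ≤ 1. Let $\lambda_n\to0$ and $n^\kappa\lambda_n\to\infty$.

(a) Sparsity: along any sequence in $\mathcal P$ with $\beta_{\min}/\lambda_n\to\infty$, the support of $\widehat\beta^{(S)}$ equals $A$ with probability tending to one.

(b) Asymptotic normality: if αγ > 1/2, then at every fixed $P\in\mathcal P$,
$$\sqrt n(\widehat\beta^{(S)}_A-\beta_A)\xrightarrow{w}\mathrm N\big(0,\tau(1-\tau)(\Sigma_A)^+\big).$$

The oracle property implies root-$n$ consistency. By Theorem 2.2(b), no procedure has it throughout $\mathcal P$ when $\alpha_*\gamma<1/2$.

### 3.2 The Smallest Selectable Coefficient

**Theorem 3.2** (Selection threshold) Assume A1–A3 with α ≥ 1/2 and 0 < γ ≤ 1.

(a) For each η > 0, some selector $\widehat A$ satisfies $P(\widehat A\ne A)\to0$ uniformly over the $P\in\mathcal P$ with $\beta_{\min}\ge n^{-\kappa+\eta}$.

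(b) Every selector satisfies $\liminf_n\sup P(\widehat A\ne A)\ge1/2$, where the supremum is over the $P\in\mathcal P_0$ with $\beta_{\min}\ge\delta_n$.

## §4. Examples and Limitations

Table 1 lists some values of the exponent under A1–A3.

**Table 1** The exponent for three classes of links

| Link smoothness | κ below the threshold | κ = 1/2 if and only if |
|---|---|---|
| 1/2 ≤ α ≤ 1 | (1+γ)/3 | γ ≥ 1/2 |
| α = 2 | 2(1+γ)/5 | γ ≥ 1/4 |
| α = 3 | 3(1+γ)/7 | γ ≥ 1/6 |

No moments of the error are required. For example, A3 holds with γ = 1 for $\epsilon=\sigma(X)\epsilon_0$, where $\epsilon_0$ is an independent normal, Student or Cauchy variable centered at its τ-quantile, and σ is any measurable function bounded away from zero and infinity.

The results are asymptotic, and we make no claim about computing time. Powers of logarithms are not determined. For α ≤ 1 the upper bound contains the factor $n^\eta$. On the boundary αγ = 1/2 with α > 1 we obtain the root-$n$ rate, but not normality. The case α < 1/2 is not treated.

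## Appendix

Fix $p\ge2$, $\tau\in(0,1)$ and a constant $L$.

**A1** $\|X\|\le L$. The vector $X$ has a density $\pi\le L$, and $\pi(x)\ge1/L$ for $\|x\|\le2$.

**A2** $\beta\in\mathcal B$, $m\in\mathcal H$, and $\max_{[-1,1]}m-\min_{[-1,1]}m\ge1/L$. Here, with $k$ the largest integer less than α, $\mathcal H$ consists of the functions on $R$ whose derivatives of orders $0,\dots,k$ are bounded by $L$ and whose $k$th derivative is $(\alpha-k)$-Hölder with constant $L$.

**A3** The error has a conditional density $f(e|x)\le L$. For $|e|,|e'|<1/L$, we have $f(e|x)\ge1/L$ and $|f(e|x)-f(e'|x)|\le L|e-e'|^\gamma$.

The center and radius of the ball in A1 are a normalization. We take $L$ large enough that A1 can be satisfied and that the following *normal model* satisfies A2–A3 with $L/2$. Its index is $(1,0,\dots,0)^{\mathsf T}$, its link is $2\exp(-3u^2)$, and its error is an independent standard normal variable centered at its τ-quantile.

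Constants $c,C>0$ may change from line to line, and $n$ is large. In the upper bounds, constants and stochastic orders are uniform over $\mathcal P$ unless $P$ is said to be fixed. Auxiliary notation is local to each proof.

**Lemma 5.1** Let α > 1 and $r=n^{-\alpha/(2\alpha+1)}$, and let $\mathsf E_X$ integrate over a new $X$. Then

$$\mathsf E_X\{\widetilde m(X^{\mathsf T}\widetilde\beta)-Q(X)\}^2=O_p(r^2),\qquad\|\widetilde\beta-\beta\|=O_p(r),\qquad\mathsf E_X|\widetilde m'(U)-m'(U)|=O_p(r^{\vartheta/3}).$$

**Proof** We use a standard consequence of Theorem 3.4.1 and Lemma 3.4.2 of van der Vaart and Wellner (1996). Suppose that a uniformly bounded class contains $Q$ and has sup-norm entropy $O(\varepsilon^{-1/\alpha})$, α > 1/2. If the loss is Lipschitz and the excess risk is at least a constant times the squared $L_2$ distance to $Q$, then the empirical minimizer has $L_2$ error $O_p(r)$.

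The class in (2.1) has this entropy. The excess risk of a function $Q+d$ is $\mathsf E\int_0^{d(X)}\{F(e|X)-\tau\}de$, where $F$ is the error distribution function. By A3 this is at least $c\,\mathsf Ed^2$ for bounded $d$. The first claim follows.

By A2, there is a ball $B_0\subset\{\|x\|\le2\}$ of radius $c$ on which $|m'(x^{\mathsf T}\beta)|\ge c$. In the direction $P_b\beta$, any function of $x^{\mathsf T}b$ is constant, while $Q$ has slope at least $c\|P_b\beta\|$ in absolute value on $B_0$. Also $\|P_b\beta\|\ge\|b-\beta\|/L$ for $b\in\mathcal B$. This gives the second claim, and hence $\mathsf E_Xg(U)^2=O_p(r^2)$ for $g=\widetilde m-m$.

Cover $[-L,L]$ by $O(r^{-1/2})$ disjoint intervals of length $r^{1/2}$. On such an interval $I$, either $|g'|\le Cr^{\vartheta/2}$, or $s\le|g'|\le2s$ for some $0<s\le C$. In the latter case put $\mu=\mathsf P(U\in I)$. Since $U$ has a bounded density, $\mathsf P(U\in I,|g(U)|\le cs\mu)\le\mu/2$. Therefore $(s\mu)^3\le C\,\mathsf E_X\{g(U)^2;U\in I\}$. Summing by Hölder's inequality gives $\mathsf E_X|g'(U)|=O_p(r^{\vartheta/2}+r^{1/3})$. □

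**Proof of Theorem 2.1(a), (b)** Consider one update, starting from $\|b-\beta\|=O_p(r)$. Condition on the earlier folds and on the covariates of the current fold. Let $s_i,d_i,\bar T,\bar H$ be the conditional means of $S_i,D_i,T,H$. Put $\Delta_i=Q(X_i)-\widetilde m(X_i^{\mathsf T}b)$, so that $n_0^{-1}\sum\Delta_i^2=O_p(r^2)$. By A3, $0\le d_i\le L$ and

$$d_i=f(0|X_i)+O\{(t+|\Delta_i|)^\gamma\},\qquad s_i=d_i\Delta_i+O\{|\Delta_i|(t+|\Delta_i|)^\gamma\}.$$

Also $\sum_jW_{ij}\le C$, $\sum_{i,j}W_{ij}^2\le C/h$ and $t\le r$. By antisymmetry,

$$\bar T=\frac1{2n_0}\sum W_{ij}d_id_jV_{ij}(\Delta_i-\Delta_j)+O_p(r^{1+\gamma}).$$

Within a bin, $\widetilde m(X^{\mathsf T}b)$ varies by $O(h)$, and $\beta^{\mathsf T}(X_i-X_j)=\beta^{\mathsf T}P_b(X_i-X_j)+O(h)$. The mean value theorem gives

$$|\Delta_i-\Delta_j-V_{ij}^{\mathsf T}\beta|\le Ch+C\|b-\beta\|\big\{|\widetilde m'(U_i)-m'(U_i)|+(h+\|b-\beta\|)^\vartheta\big\}.$$

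By Lemma 5.1,

$$\bar T=\bar H\beta+O_p\big(h+r^{1+\gamma}+r^{\vartheta/3}\|b-\beta\|\big). \tag{5.1}$$

Put $G_i=\sum_jW_{ij}d_jV_{ij}$, which is bounded, and $Z=n_0^{-1}\sum G_i(S_i-s_i)=O_p(n^{-1/2})$. Then

$$T-\bar T=Z+\frac1{n_0}\sum W_{ij}V_{ij}s_i(D_j-d_j)+\frac1{n_0}\sum W_{ij}V_{ij}(S_i-s_i)(D_j-d_j).$$

Since $\mathrm{Var}\,D_j\le C/t$, the last two terms have conditional variances $O_p\{r^2/(nt)\}$ and $O\{1/(n^2ht)\}$. Both are $o_p(1/n)$. The same decomposition bounds the variances of the entries of $H$ by $C/(nt)+C/(n^2ht^2)$. Hence $H-\bar H=O_p(n^{-1/4})=O_p(r^{\vartheta/3})$.

Next we bound $\bar H$ below on $b^\perp$. By Lemma 5.1 and equicontinuity, with probability tending to one, $d_i\ge c$ and $|\widetilde m'(u_B)|\ge c$ for all observations in $B_0$. Inside $B_0$ take $2(p-1)$ congruent thin cylinders of fixed size, parallel to $b$, and displaced from the center by $\pm c$ along the vectors of an orthonormal basis of $b^\perp$. Since $nh/\log n\to\infty$, binomial concentration shows that every bin has at most $Cnh$ points, and that each of $c/h$ central bins has at least $cnh$ points in every cylinder. Any unit vector $v\perp b$ separates some pair of opposite cylinders by a constant. Thus $v^{\mathsf T}\bar Hv\ge c$.

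Now $Hb=\bar Hb=0$, so $(H+bb^{\mathsf T})^{-1}H\beta=P_b\beta$. Moreover $b+P_b\beta=\beta+O_p(r^2)$. The increment is orthogonal to $b$, so normalization contributes $O_p(r^2)$. The updated vector $b^+$ therefore satisfies

$$b^+-\beta=(H+bb^{\mathsf T})^{-1}Z+O_p\big(r^{1+\gamma}+r^{\vartheta/3}\|b-\beta\|\big)+o_p(n^{-1/2}). \tag{5.2}$$

Since $r^{1+N\vartheta/3}=o(n^{-1/2})$, the error after $N$ updates is $O_p(n^{-1/2}+r^{1+\gamma})$. This proves (a).

For (b), fix $P$. Now $r^{1+\gamma}=o(n^{-1/2})$, so the remainder in the last use of (5.2) is $o_p(n^{-1/2})$. The weight ω converges in probability to $f(0|\cdot)$ in $L_2(\pi)$. Indeed, its integrated variance is $O\{(\log n)^{p+1}/n\}$, the window bias vanishes by A3 and Lemma 5.1, and π-averages over shrinking cubes converge in $L_2(\pi)$.

For any bounded $g(X)$, the bin averages of $g$ converge to $\mathsf E(g|U)$ in empirical mean square. Their sampling error has mean square $O\{1/(nh)\}$, so it suffices to consider population bin averages. If $g$ is a function of $U$, approximate it by a continuous function. If $\mathsf E(g|U)=0$, use the fact that the marginal of $g\pi$ along $x^{\mathsf T}b$ is continuous in $b$ in $L_1(R)$. This continuity is clear for continuous, compactly supported functions, and it extends because marginalization is an $L_1$ contraction. Every $g$ is a sum of these two types.

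The quantities $G_i$ and $\bar H$ are built from the bin averages of $\omega^2$, $\omega d$, $\omega dX$ and $\omega dXX^{\mathsf T}$, with denominators at least $L^{-2}$. Consequently $n_0^{-1}\sum\|G_i-G(X_i)\|^2\to0$ and $H\to\Sigma$ in probability. In particular Σ has rank $p-1$. The conditional variance of $S_i-\{\tau-I(\epsilon_i\le0)\}$ is at most $L|\Delta_i|$. Each fold is used for exactly one final update, so

$$\widehat\beta-\beta=(\Sigma+\beta\beta^{\mathsf T})^{-1}\frac1n\sum_{i=1}^nG(X_i)\{\tau-I(\epsilon_i\le0)\}+o_p(n^{-1/2}). \tag{5.3}$$

The central limit theorem gives (b). □

The rough case rests on a test between two directions.

**Lemma 5.2** Let α = 1/2, 0 < γ ≤ 1/2 and η > 0, so that $\kappa=(1+\gamma)/3$. For all large $n$ and all unit vectors $b^1,b^2$ with

$$n^{-\kappa+\eta}\le\|b^1-b^2\|\le n^{-1/(5p)},$$

there is a test with the following property. For $a=1,2$, it returns $a$ with probability at least 2/3 under every $P\in\mathcal P$ with $\|\beta-b^a\|\le n^{-2}$.

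**Proof** *Step 1: cells.* Let ℓ be the power of two with $\|b^1-b^2\|/4<\ell\le\|b^1-b^2\|/2$. Cut $[-1,1]$ into consecutive intervals $I_i$ of length ℓ. Write $u_a=x^{\mathsf T}b^a$, and let $z$ be the component of $x$ orthogonal to $b^1$ and $b^2$. Put

$$C_{i,j}=\{x:u_1\in I_i,\ u_2\in I_j,\ \|z\|\le1\}.$$

Let Ω be the union of the cells $C_{i,i}$ and $C_{i+1,i}$. Using the orthogonal vectors $b^1\pm b^2$, one sees that $\Omega\subset\{\|x\|\le2\}$ and that each cell has volume of order ℓ.

Let ν be the uniform probability on Ω. On Ω, the law of $X$ has a ν-density $\bar\pi\in[c,C]$. Within a cell, $u_1$ and $u_2$ are independent and uniform under ν. Norms and inner products of functions on Ω refer to $L_2(\nu)$. Under hypothesis $a$ we have $Q=Q^\circ+O(1/n)$, where $Q^\circ=m(u_a)$.

*Step 2: a quadratic form whose sign identifies the direction.* For a dyadic length $h$, let $m_h$ be the average of $m$ over the dyadic subintervals of $[-1,1]$ of length $h$. Let $\mathcal E_h$ be the mean square of $m_{h/2}-m_h$ on $[-1,1]$. With $\bar m_i$ the average of $m$ on $I_i$, put $\mathcal E_*=\ell\sum_i(\bar m_{i+1}-\bar m_i)^2$.

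For $g\in L_2(\nu)$, let $g_{i,j}$ be its mean on $C_{i,j}$, and put

$$\nabla_{1,i}\,g=g_{i+1,i}-g_{i,i},\qquad\nabla_{2,i}\,g=g_{i+1,i+1}-g_{i+1,i}.$$

For a dyadic interval $J$ of length $h$, define a functional $H_{a,J}$ as follows.

- If $J\subset I_i$, it is the difference between the means of $g$ on the two parts of $C_{i,i}$ where $u_a$ lies in the right and left halves of $J$.
- If $J=I_{i+1}\cup\dots\cup I_{i+2k}$, it is $k^{-1}\sum_{j=1}^{2k-1}\min(j,2k-j)\nabla_{a,i+j}$.

In both cases, $H_{a,J}$ maps $m(u_a)$ to the difference of the averages of $m$ over the two halves of $J$, and it annihilates $m(u_{3-a})$. In the second case $H_{1,J}+H_{2,J}$ telescopes to a difference of two averages of diagonal cell means.

Put $L_{a,h}=(\sqrt{h/8}\,H_{a,J})_{|J|=h}$ and $L_{a,*}=(\sqrt\ell\,\nabla_{a,i})_i$. We treat $*$ as one more scale, with length ℓ. Let $\chi_h=\max(1,h/\ell)$. Under hypothesis $a$,

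$$\|L_{a,h}Q^\circ\|^2=\mathcal E_h,\qquad L_{3-a,h}Q^\circ=0.$$

The coordinates of each map have disjoint supports. Hence

$$\|L_{a,h}\|\le C\chi_h,\qquad\|L_{1,h}+L_{2,h}\|\le C,\qquad\operatorname{rank}L_{a,h}\le C/h.$$

Summing over the dyadic $h\in[n^{-2/3},2]$ and over $*$, define

$$\mu_h=\min\{\chi_h^{-2},\ n^{1-\eta}\ell^2h^{1/2}\chi_h^{-1}\},\qquad\Gamma=\sum\mu_h\mathcal E_h,\qquad\mathcal A=\sum\mu_h(L_{1,h}^{\mathsf T}L_{1,h}-L_{2,h}^{\mathsf T}L_{2,h}).$$

Then $\langle Q^\circ,\mathcal AQ^\circ\rangle$ equals Γ under hypothesis 1 and −Γ under hypothesis 2. Each bracket in $\mathcal A$ is the symmetric part of $(L_{1,h}+L_{2,h})^{\mathsf T}(L_{1,h}-L_{2,h})$. Therefore

$$\|\mathcal A\|\le C\log n,\qquad\|\mathcal AQ^\circ\|\le C\sqrt{\Gamma\log n},\qquad\|\mathcal A\|_{\rm HS}\le Cn^{1-\eta}\ell^2\log n, \tag{5.4}$$

where HS denotes the Hilbert–Schmidt norm. By A2, the variance of $m$ on $[-1,1]$ is at least $c$, and $|m-m_h|\le C\sqrt h$. Thus $\sum_{h\ge c}\mathcal E_h\ge c$, which gives

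$$\Gamma\ge c\ell^2. \tag{5.5}$$

*Step 3: a pilot whose nonlinear remainder is small relative to Γ.* Use a third of the sample. Put $\sigma(h)=\{\log n/(nh)\}^{1/2}$, and let $h_0$ be the largest dyadic length not exceeding $\max(\ell,n^{-1/3})$. For dyadic $J$ of length $h\in[\ell,h_0]$, let $\widehat y_J$ be the sample τ-quantile of the responses with $X\in\bigcup_{I_i\subset J}C_{i,i}$.

For $u\in J$, let $o_J(u)$ be the average of $|m-m(u)|$ over $J$. For $0<e<1/L$, the distribution function of these responses at $m(u)+e$ is at least $\tau+e/L-C\{o_J(u)+1/n\}$. The symmetric bound holds at $m(u)-e$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one,

$$|\widehat y_J-m(u)|\le C_1\{\sigma(h)+o_J(u)\}\qquad\text{for all such }J\text{ and all }u\in J.$$

We work on this event.

Define $\check m(u)$ by starting at 0 and projecting successively onto the intervals $\widehat y_J\pm C_1\sigma(|J|)$, as $J\ni u$ shrinks from length $h_0$ to ℓ. After the projection at $J$, the error is at most $2C_1\sigma(|J|)+C_1o_J(u)$. It is also at most the larger of the previous error and $C_1o_J(u)$. Let $\mathcal M$ be the dyadic maximal operator. It follows that, almost everywhere and for every dyadic $h\in[\ell,h_0]$,

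$$|\check m-m|\le2C_1\{\sigma(h)+\mathcal M(m-m_h)\}. \tag{5.6}$$

For $y\ge Cn^{-1/3}\sqrt{\log n}$, let $h(y)$ be the smallest such $h$ with $2C_1\sigma(h)\le y/3$. The scales below $cy^2$ contribute at most $y/3$ to the right side of (5.6). Doob's inequality therefore gives

$$\mathrm{Leb}\{|\check m-m|>y\}\le Cy^{-2}\sum_{cy^2<h\le h(y)}\mathcal E_h.$$

A scale $h$ occurs in this sum only if $h\ge n^{-2/3}$ and $y\le C\sqrt h$. If $h>\ell$, it occurs only if also $y\le C\sigma(h)$.

Put $\check Q=\check m(u_2)$, which is constant on cells, and $\Delta=Q-\check Q$. Integrate the last bound against $y^{1+2\gamma}dy$. This controls Δ except on the cells $C_{i+1,i}$ under hypothesis 1. There we use

$$|m(u_1)-\check m(u_2)|\le|m(u_1)-\bar m_{i+1}|+|\bar m_{i+1}-\bar m_i|+|\bar m_i-\check m(u_2)|.$$

By Jensen's inequality, the first and third terms have $L_{2+2\gamma}$ norms at most a constant times that of $\check m-m$. The middle term is at most $C\sqrt\ell$. Altogether,

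$$\big\||\Delta|^{1+\gamma}\big\|^2\le C\log^2n\Big\{n^{-2\kappa}+\ell^\gamma\mathcal E_*+\sum_{n^{-2/3}\le h\le\ell}h^\gamma\mathcal E_h+\sum_{\ell<h\le n^{-1/3}}(nh)^{-\gamma}\mathcal E_h\Big\}.$$

We compare these coefficients with $\mu_h$, using γ ≤ 1/2 and $\ell\ge cn^{-\kappa+\eta}$.

- For $n^{-2/3}\le h\le\ell$, we have $h^\gamma\le n^{-\gamma/(5p)}$ and $h^\gamma\le n^{1-2\kappa}h^{1/2}$.
- For $\ell<h\le n^{-1/3}$, we have $(nh)^{-\gamma}\le n^{-2\kappa}h^{-2}$ and $(nh)^{-\gamma}\le n^{1-3\kappa}h^{-1/2}$.

Put $c_*=\frac12\min\{\eta,\gamma/(5p)\}$. Each coefficient is then at most $Cn^{-2c_*}\mu_h$. Using (5.5), and (5.6) with $h=\ell$, we obtain

$$\big\||\Delta|^{1+\gamma}\big\|^2+n^{-2\kappa}+\ell^{2+2\gamma}\le n^{-c_*}\Gamma,\qquad\|\Delta\|_\infty\le C\sqrt\ell. \tag{5.7}$$

*Step 4: a nearly unbiased estimate of Q.* Condition on the pilot and use another third of the sample. Fix an integer $q$ so large that $\varepsilon=1/\{3(q+2)\}\le c_*/8$. For $j=0,\dots,q$, choose a dyadic width $k_j\asymp n^{-2/3-j\varepsilon}$, and put

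$$v_j=n^\varepsilon\max\{\ell,1/(nk_j)\}\to0.$$

Define

$$S=\tau-I\{Y\le\check Q(X)\},\qquad D^j=(2v_j)^{-1}I\{|Y-\check Q(X)|\le v_j\},$$

$$R_0=\bar\pi\,\mathsf E(S|X=\cdot),\qquad w_j=\bar\pi\,\mathsf E(D^j|X=\cdot),\qquad w(x)=\bar\pi(x)f(-\Delta(x)|x).$$

By A3, $w$ and the $w_j$ take values in $[c,C_0/2]$ for a known constant $C_0$, and

$$|w_j-w|\le Cv_j^\gamma,\qquad|R_0-w\Delta|\le C|\Delta|^{1+\gamma}. \tag{5.8}$$

At level $j$, cut each cell into rows according to $u_1$ and into columns according to $u_2$, both of width $k_j$. Let $E_1$ and $E_2$ be the ν-averaging operators over rows and columns. Put $K_j=(E_1+E_2)/C_0$. Its range $\mathcal V_j$ increases with $j$. The orthogonal projection onto $\mathcal V_j$ is $\Pi_j=E_1+E_2-E_1E_2$. Hence $\|\Pi_jg\|\le C_0\|K_jg\|$, and point evaluation on $\mathcal V_j$ has norm at most $Ck_j^{-1/2}$.

We claim that, in both $L_\infty$ and $L_2$,

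$$\|K_j(I-w_jK_j)^i\|\le Ce^{-ci},\qquad\|(I-w_jK_j)^i\|\le C. \tag{5.9}$$

In a given cell, attach the values $E_1g$ to the rows and $-E_2g$ to the columns. Replacing $g$ by $(I-w_jK_j)g$ applies a Markov transition matrix to these values. The chain stays put with probability at least 1/2. If the cell has $d$ rows, it moves from any row to any column, and conversely, with probability at least $c/d$. Two steps therefore contract the oscillation of the values by a fixed factor. This oscillation bounds $C_0|K_jg|$, which proves the first bound in $L_\infty$. The operator is symmetric, so duality and interpolation give the bound in $L_2$. The second bound follows by telescoping.

Perform $\lceil\log^2n\rceil$ steps at each of the levels $0,\dots,q$ in turn. Let $j(t)$ be the level of step $t$, and let $T=O(\log^2n)$ be the number of steps. Step $t$ uses a fresh fold of size $n_1\asymp n/T$ to compute

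$$g_t(x)=\frac1{n_1}\sum_{i:X_i\in\Omega}K_{j(t)}(x,X_i)\Big\{S_i-\sum_{s<t}D_i^{j(s)}g_s(X_i)\Big\},$$

where $K_j(x,x')$ is the kernel of $K_j$ with respect to ν. Put $\widehat Q=\check Q+\sum_tg_t$ and $R_t=R_0-\sum_{s\le t}w_{j(s)}g_s$. Then

$$g_t=K_{j(t)}R_{t-1}+\zeta_t,\qquad R_t=(I-w_{j(t)}K_{j(t)})R_{t-1}-w_{j(t)}\zeta_t, \tag{5.10}$$

where the $\zeta_t$ are martingale differences. The number of levels is fixed, so by (5.9) all products of consecutive operators in (5.10) are bounded in $L_2$ and $L_\infty$.

For a deterministic ψ,

$$\mathsf E\langle\zeta_t,\psi\rangle^2\le\frac{C_2\|\psi\|^2}{n_1}\Big\{1+T\sum_{s<t}\frac{\sup_x\mathsf Eg_s(x)^2}{v_{j(s)}}\Big\}.$$

Suppose that the expression in braces is at most 2 up to step $t$. Then (5.10) and the bound on point evaluation give $\mathrm{Var}\,g_s(x)\le CT/(n_1k_{j(s)})$ for $s\le t$. Also $|\mathsf Eg_s(x)|\le C\|R_0\|_\infty\le C\sqrt\ell$. So at step $t+1$ the expression is at most $1+CT^4n^{-\varepsilon}\le2$. By induction and (5.10),

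$$\mathrm{Var}\langle\widehat Q,\psi\rangle\le Cn^{-1}(\log n)^8\|\psi\|^2. \tag{5.11}$$

For the bias, let $d_j$ be the sum of the $\mathsf Eg_t$ at level $j$. Put $r_{-1}=\Delta$ and $r_j=r_{j-1}-d_j$. At the end of level $j$,

$$\mathsf ER_t=wr_j+e_j,\qquad e_j=R_0-w\Delta+\sum_{i\le j}(w-w_i)d_i,$$

and $\|\Pi_j\mathsf ER_t\|\le1/n$ by (5.9). Under either hypothesis $\|r_j-\Pi_jr_j\|=\|Q-\Pi_jQ\|\le C\sqrt{k_j}$. Taking the inner product of $\mathsf ER_t$ with $\Pi_jr_j$ and using $w\ge c$ gives

$$\|r_j\|\le C(\sqrt{k_j}+\|e_j\|).$$

Put $e_*=\max_j\|e_j\|$. Since $d_j=r_{j-1}-r_j$, (5.8) yields

$$e_*\le C\big\||\Delta|^{1+\gamma}\big\|+Cv_0^\gamma\|\Delta\|+C\sum_jv_j^\gamma\big(n^{\varepsilon/2}\sqrt{k_j}+e_*\big).$$

The last $e_*$ can be absorbed because $v_j\to0$. Further,

$$v_0^\gamma\|\Delta\|\le v_0^{1+\gamma}+\big\||\Delta|^{1+\gamma}\big\|,\qquad(nk_j)^{-\gamma}\sqrt{k_j}\le Cn^{-\kappa},$$

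$$\ell^\gamma\sqrt{k_j}\le C(\ell^{1+\gamma}+n^{-\kappa}),\qquad\sqrt{k_q}\le Cn^{-1/2+\varepsilon}.$$

Together with (5.7), these bounds give

$$\|\mathsf E\widehat Q-Q^\circ\|^2\le2\|r_q\|^2+Cn^{-2}\le Cn^{4\varepsilon-c_*}\Gamma\le Cn^{-c_*/2}\Gamma. \tag{5.12}$$

*Step 5: the test.* From the last third of the sample, construct a second copy $\widehat Q'$ with the same pilot. Return 1 if $\langle\widehat Q,\mathcal A\widehat Q'\rangle>0$, and 2 otherwise. By (5.4) and (5.12), the conditional mean of this statistic is $\pm\Gamma+o(\Gamma)$, with the sign of the true hypothesis. By (5.11) and (5.4), its conditional variance is at most

$$(\log n)^C\big\{n^{-1}\|\mathcal A\,\mathsf E\widehat Q\|^2+n^{-2}\|\mathcal A\|_{\rm HS}^2\big\}\le(\log n)^{C}\{\Gamma/n+n^{-2\eta}\ell^4\}.$$

Since $\Gamma\ge c\ell^2\ge cn^{-1+2\eta}$, this is $o(\Gamma^2)$. Chebyshev's inequality completes the proof. □

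**Proof of Theorem 2.1(c)** After enlarging $L$, we may assume α = 1/2 and γ ≤ 1/2, which does not change κ.

Sample quantiles on cubes of side $n^{-1/(2p)}$ estimate $Q$ uniformly on $\{\|x\|\le3/2\}$ within $\varepsilon_n=Cn^{-1/(4p)}$, with probability tending to one. Choose any $b\in\mathcal B$ for which this estimate is within $\varepsilon_n$ of a function of $x^{\mathsf T}b$ on that ball. The true β qualifies. Moving from $u\beta$ in the direction $P_b\beta$ shows that $|m(u)-m(u')|\le4\varepsilon_n$ whenever $|u|\le1$ and $|u-u'|\le\|P_b\beta\|/2$. The oscillation condition in A2 then gives $\|b-\beta\|\le C\varepsilon_n$.

Take a fixed $n^{-2}$-net of $\mathcal B$ of polynomial size, and retain its points within $2C\varepsilon_n$ of $b$. For every retained pair at distance at least $n^{-\kappa+\eta}/2$, apply Lemma 5.2 with η/2 on $\lceil\log^2n\rceil$ disjoint subsamples, and take a majority vote. By Hoeffding's inequality and a union bound, the net point nearest to β wins all its comparisons with probability tending to one. Let $\check\beta$ be any retained point that wins all its comparisons, or $b$ if there is none. On this event $\|\check\beta-\beta\|\le n^{-\kappa+\eta}/2+n^{-2}$. □

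The next lemma allows one family of distributions, affine in a parameter, to have the quantiles prescribed by two different hypotheses.

**Lemma 5.3** For a large integer $D$, put $\nu=D^{-18}$. There are sets $Z_1,Z_2\subset[0,1]$, each of $D+1$ points, with the following property. Partition each set as $Z_l=Z_l^0\cup Z_l^1$. Let $0<\sigma\le\nu^5$ and $|e|\le\sigma$, and let $w,w'\in[0,1]^2$ satisfy $\max_lw_l\ge1/4$ and $|w_l'-w_l|\le\sigma w_l$. Put

$$y_0(z)=w^{\mathsf T}z,\qquad y_1(z)=e+w'^{\mathsf T}z.$$

Then there are a vector $\bar w$ and a function $g$ such that

$$y_i(z)+g(y_i(z))=\bar w^{\mathsf T}z\qquad\text{for }z\in Z_1^i\times Z_2^i,\ i=0,1. \tag{5.13}$$

Here $\|\bar w\|\le2$, $\bar w_l=0$ if $w_l=0$, $g$ is supported in $[-1,3]$, and $\|g\|_{C^2}\le C\sigma\nu^{-9}$. The choice is measurable in $(e,w,w')$.

**Proof** Regard the points of $Z_1$ and $Z_2$ as indeterminates. Consider two different unordered pairs $\{z,z'\}$ and $\{\bar z,\bar z'\}$ in $Z_1\times Z_2$, where the points of each pair differ in both coordinates. Then $\det(z-z',\bar z-\bar z')$ is a nonzero quadratic polynomial with integer coefficients. The product of all these polynomials and of all differences within each $Z_l$ has degree $O(D^8)<D^9$. It is therefore nonzero at some point whose coordinates are multiples of $D^{-9}$ in $[0,1]$. For that choice, all these determinants and differences have modulus at least ν.

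Suppose first that one coordinate of $w$, say $w_1$, is at most $\nu^2$. Take $\bar w=w$. The points $y_i(z)$ with a given $z_2$ form a cluster within $2\nu^2$ of $w_2z_2$. These centers are at least ν/4 apart, and $z_2$ determines $i$. On a cluster with $i=0$ the required value of $g$ is zero. On a cluster with $i=1$ it is an affine function of $y_1(z)$, of size $O(\sigma)$ and with slope $(w_1-w_1')/w_1'=O(\sigma)$, taken as zero if $w_1=0$. Join these affine functions with smooth cutoffs of width of order $\nu^2$.

Suppose next that both coordinates exceed $\nu^2$. Call a pair $z\ne z'$ close if $|w^{\mathsf T}(z-z')|\le\nu^4$. The points of a close pair differ in both coordinates. Two different close pairs would have a determinant of modulus at most $2\nu^2<\nu$. So there is at most one close pair.

If both points of that pair occur in (5.13), choose $\bar w=w+(s,0)^{\mathsf T}$ so that their required values $\bar w^{\mathsf T}z-y_i(z)$ agree. This needs only $s=O(\sigma/\nu)$. Otherwise take $\bar w=w$. All required values are $O(\sigma/\nu)$. Define a step function equal to the required value within $\nu^4/2$ of each relevant $w^{\mathsf T}z$, and zero elsewhere. This is consistent, since only the intervals of the close pair can overlap. Mollify it with radius $\nu^4/4$. As $|y_i(z)-w^{\mathsf T}z|\le3\sigma$, the result satisfies (5.13) and the stated bound. □

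Call a member of $\mathcal P_0$ *regular* if A2–A3 hold with some $L'<L$, the link is Lipschitz, and $f(\cdot|x)$ is Lipschitz on $(-1/L',1/L')$ uniformly in $x$. The two Lipschitz constants are unrestricted. The normal model is regular.

**Lemma 5.4** Let $\alpha_*\gamma<1/2$. Let $P_0$ be regular with index $\beta^0$, and let $\beta^1$ be a unit vector with $\|\beta^1-\beta^0\|\le4\delta_n$. For large $n$ there are two finitely supported priors on regular distributions, with indices $\beta^0$ and $\beta^1$ respectively, such that the total variation distance between the two mixture laws of the sample tends to zero. Uniformly over their supports, the links and the conditional densities of $Y$ converge uniformly to those of $P_0$. The densities are changed only on $|y|\le L+1$.

**Proof** Constants may depend on $P_0$. Denote its link, error density and error distribution function by $m_0,f_0,F_0$. Put

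$$h=n^{-1/(2\alpha_*+1)},\qquad a=h^{\alpha_*}/\log n,\qquad D=\lceil\log n\rceil,\qquad\phi(t)=e^{-1/(1-t^2)}I(|t|<1).$$

For $\xi_k\in[0,1]$, $|k|\le L/h+1$, let

$$m_\xi(u)=m_0(u)+a\sum_k\xi_k\phi(u/h-k).$$

The perturbation has $\alpha_*$-Hölder norm $O(1/\log n)$.

Take $Z_l$ from Lemma 5.3. The divided difference on $Z_l$ is a signed measure that annihilates polynomials of degree less than $D$. Its normalized positive and negative parts are probability measures $\mu_l^0,\mu_l^1$ with equal moments of orders less than $D$. Their supports define the partition $Z_l^0\cup Z_l^1$. Under prior $i$, let the $\xi_k$ be independent, with law $\mu_1^i$ for odd $k$ and $\mu_2^i$ for even $k$.

Fix $x$, and put $q=m_0(x^{\mathsf T}\beta^0)$ and $t_i=x^{\mathsf T}\beta^i/h$. Call $k$ active if $\phi(t_0-k)\ge n^{-2}$. At most one odd and one even index are active. Let $z$, $w$ and $w'$ list the values of $\xi_k$, $\phi(t_0-k)$ and $\phi(t_1-k)$ at these indices. For a missing index, put $w_l=w'_l=0$; the value of $z_l$ is then immaterial. We have $\max w_l\ge\phi(1/2)>1/4$.

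Now $|t_1-t_0|\le C\delta_n/a$, which is polynomially small. So inactive indices have $\phi(t_1-k)\le1/n$. At active indices, $|(\log\phi)'|\le C\log^2n$ between the two arguments. Lemma 5.3 therefore applies with

$$e=\{m_0(x^{\mathsf T}\beta^1)-q\}/a,\qquad\sigma=C(\delta_n/a)\log^2n,$$

and

$$m_\xi(x^{\mathsf T}\beta^i)=q+ay_i(z)+O(1/n). \tag{5.14}$$

Let ψ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For every ξ with coordinates in $[0,1]$, define a conditional distribution function of $Y$ by

$$\begin{aligned}F^*_\xi(q+v|x)={}&F_0(v|x)+\psi\Big(\frac v{4a}\Big)\{\tau+f_0(0|x)v-F_0(v|x)\}\\&+af_0(0|x)\{g(v/a)-\bar w^{\mathsf T}z\,\psi(2Lv)\}.\end{aligned}$$

The change in the density is supported in $|v|\le1/L$. Its supremum and its γ-Hölder constant are

$$O\big(a^{1-\gamma}+\sigma D^{162}a^{-\gamma}\big)=o(1),$$

because $\delta_n\le a^{1+\gamma}(\log n)^{-168}$. Thus $F_\xi^*$ is a distribution function. It is affine in ξ.

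On the support of prior $i$, (5.13) gives $F_\xi^*(q+ay_i(z)|x)=\tau$. By (5.14), adding an $O(1/n)$ multiple of $\psi(2Lv)$ makes the τ-quantile exactly $m_\xi(x^{\mathsf T}\beta^i)$. The resulting distribution is regular, with any constant between $L'$ and $L$. This correction has chi-square divergence $O(n^{-2})$ per observation, so its effect on the law of the sample is negligible.

It remains to compare the two mixtures of $F_\xi^*$. Change the prior of one $\xi_k$ at a time, and condition on the other coordinates. The density of one observation has the form $\bar p\,(1+\xi_kV)$, where $\bar p$ corresponds to $\xi_k=0$. Under $\bar p$ we have $\mathsf EV=0$. Also $|V|\le Ca$, and $V=0$ unless $|t_0-k|<1$. Hence $n\mathsf EV^2\le Cna^2h\le1$.

The likelihood ratio of the sample is $\sum_j\xi_k^js_j$, where $s_j$ is the $j$th elementary symmetric polynomial in $V_1,\dots,V_n$. The $s_j$ are orthogonal, with $\mathsf Es_j^2\le1/j!$. Terms with $j<D$ cancel between the two priors. So each replacement costs at most $(\sum_{j\ge D}1/j!)^{1/2}$ in total variation, which is smaller than every power of $1/n$. There are $O(1/h)$ replacements. □

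**Proof of Theorem 2.2** For (a), start from the normal model and take $\|\beta^1-\beta^0\|=4\delta_n$. If κ < 1/2, Lemma 5.4 makes the two indices asymptotically indistinguishable. If κ = 1/2, change only the index; the Kullback–Leibler divergence of the samples is $O(n\delta_n^2)\to0$. In either case, some distribution under one of the hypotheses satisfies

$$P(\|b_n-\beta\|\ge2\delta_n)\ge1/2-o(1).$$

For (b), let $P_0$ be the normal model. Given a regular $P_{k-1}$, the same argument gives, for any sufficiently large $n_k$, a regular $P_k$ with

$$P_k\{\|b_{n_k}-\beta(P_k)\|\ge2\delta_{n_k}\}\ge0.4.$$

By Lemma 5.4, we can let $n_k$ increase so fast that the links and the conditional densities of $Y$ converge uniformly, and that for all $k$,

$$\sum_{l>k}4\delta_{n_l}\le\delta_{n_k},\qquad n_k\sum_{l>k}\mathrm{TV}(P_l,P_{l-1})\le0.05.$$

The quantile restriction and A2–A3 pass to the limit, which is therefore some $P\in\mathcal P_0$. For every $k$ it satisfies $P\{\|b_{n_k}-\beta(P)\|\ge\delta_{n_k}\}\ge0.35$. Finally, $\sqrt n\,\delta_n\to\infty$. □

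**Proof of Theorem 3.1** By the proof of Theorem 2.1, the eigenvalues of $M$ lie in $[c,C]$ with probability tending to one. Let $b$ minimize (3.1). Comparison with β gives $\|b-\widehat\beta\|=O_p(\lambda_n)$. Thus, with probability tending to one, $|b_j|>a\lambda_n$ for all $j\in A$, and $b$ and β pay the same penalty on $A$. A second comparison gives $\|b-\widehat\beta\|=O_p(n^{-\kappa})=o_p(\lambda_n)$.

If $b_j\ne0$ for some $j\notin A$, then $|b_j|<\lambda_n$, and stationarity requires $|\{M(b-\widehat\beta)\}_j|=\lambda_n$. The probability of this tends to zero, which proves (a).

On this event, stationarity on $A$ gives $b_A-\beta_A=M_A^{-1}\{M(\widehat\beta-\beta)\}_A$. At a fixed $P$, we have $M\to\Sigma+\beta\beta^{\mathsf T}$. By (5.3), $\sqrt nM(\widehat\beta-\beta)$ has the limit $\mathrm N(0,\tau(1-\tau)\Sigma)$. Since $\Sigma_A\beta_A=0$,

$$(\Sigma_A+\beta_A\beta_A^{\mathsf T})^{-1}\Sigma_A(\Sigma_A+\beta_A\beta_A^{\mathsf T})^{-1}=(\Sigma_A)^+.$$

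The limit of $\sqrt n(b_A-\beta_A)$ is orthogonal to $\beta_A$, so normalization does not change it. This proves (b). □

**Proof of Theorem 3.2** By Theorem 2.1, some estimator has error at most $n^{-\kappa+\eta/2}$ with probability tending to one, uniformly over $\mathcal P$. Thresholding its coordinates at $n^{-\kappa+\eta}/2$ proves (a).

For (b), take $\beta^0=(1,0,\dots,0)^{\mathsf T}$ and $\beta^1=(\sqrt{1-\delta_n^2},\delta_n,0,\dots,0)^{\mathsf T}$. Both have $\beta_{\min}\ge\delta_n$, and their supports differ. They are asymptotically indistinguishable by the argument for Theorem 2.2(a). □
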